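# Optimal Parallel Speedup in Quantum Zero-Sum Games via Sketched Mirror-Prox Matrix Methods

Claude

*Autonomous unpublished manuscript*

The minimax theorem [VN28] gives every finite zero-sum game a value, and finding strategies that attain it is one of the oldest problems in optimization. First-order methods suit this problem well. They touch the game only through payoff vectors, and their iteration counts grow logarithmically with the number of actions.

These features matter even more in quantum games, where the dimension is exponential in the number of qubits. Such games arise in refereed proof systems [JW09] and in the training of quantum generative models [CHL⁺19]. Each piece of feedback requires a state to be prepared, and a state that depends on earlier feedback also requires a new round of interaction. This raises a basic question:

> *How many rounds does it take to find a Nash equilibrium of a quantum zero-sum game, if only Q joint states can be submitted per round?*

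We use the model of Jain and Watrous [JW09], in the formulation of Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan [VVM⁺23]. Alice and Bob send $d$-qubit density matrices $\alpha$ and $\beta$ to a referee, Roger. Let $\mathcal C$ be the set of joint states $\Psi=(\alpha,\beta)$. Roger holds an unknown Hermitian observable $U$ with $\|U\|\le1$, and Bob pays Alice $\phi(\alpha,\beta)=\mathrm{Tr}[U(\alpha\otimes\beta)]$. A *call* at $\Psi$ returns the exact feedback
$$F_U(\Psi)=\big(\mathrm{Tr}_B[U(I\otimes\beta)],\,-\mathrm{Tr}_A[U(\alpha\otimes I)]\big).$$
We abbreviate $F_U$ to $F$, and write $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_1$ for the operator, Frobenius and trace norms. Inner products of pairs are summed over the two components. The map $F$ is linear and skew, since $\langle F(\Psi),\Psi'\rangle=\phi(\alpha',\beta)-\phi(\alpha,\beta')$. A joint state is an *$\epsilon$-Nash equilibrium* if
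$$\mathrm{Gap}(\Psi):=\max_{\Psi'\in\mathcal C}\langle F(\Psi),\Psi'\rangle\le\epsilon. \tag{Duality Gap}$$
An algorithm has *width* $Q$ if it makes at most $Q$ simultaneous calls per round. It sees both players' feedback, and computation between rounds is exact and is not charged. At width one, rounds and calls coincide.

The method of [JW09] uses $O(d/\epsilon^2)$ calls. Vasconcelos et al. [VVM⁺23, VVM⁺25] reduced this to $O(d/\epsilon)$, which to our knowledge is the best published guarantee for all games, and conjectured that their methods need $\Omega(1/\epsilon)$ steps. Su, Vlatakis-Gkaragkounis and Xiong proved this for the uniformly averaged output [SVX26], by an argument that does not constrain other algorithms. They also obtained linear rates, with game-dependent constants, when a full-rank equilibrium exists [SVX25].

More is known for classical games. Karmarkar, O'Carroll and Sidford [KOS25, KOS26] reach $\tilde O(\epsilon^{-2/3})$ calls by learning a model of the payoff matrix during play. This exponent is optimal for deterministic [KS26] and randomized [WF26] algorithms. At constant accuracy, Tsuchiya [Tsu26] showed that deterministic algorithms cannot avoid a logarithmic dependence on the number of actions. These results suggest a second question:

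> *Can a method that learns Roger's observable as it plays beat the rate $d/\epsilon$ on every quantum game, and by how much?*

We (i) give a randomized method that gains a factor of $\log(Q/\epsilon)$ at width $Q$, and (ii) prove that no randomized algorithm gains more than a factor of order $\log(dQ/\epsilon)$, until $Q/\epsilon$ is exponential in $d$.

## SINGLE-CALL MATRIX MIRROR-PROX (1-MMP) METHOD

We first recall the baseline. Let $\Lambda(Y)=e^Y/\mathrm{Tr}\,e^Y$ and $D(\rho'\|\rho)=\mathrm{Tr}[\rho'(\log\rho'-\log\rho)]$. On pairs, $\Lambda$ and $\log$ act componentwise and $D$ is summed. Entropic methods take steps $\Psi'=\Lambda(\log\Psi+Y)$. Expanding the definitions shows that such a step satisfies
$$\langle Y,\Theta-\Psi'\rangle=D(\Theta\|\Psi)-D(\Theta\|\Psi')-D(\Psi'\|\Psi)\qquad\text{for all }\Theta\in\mathcal C. \tag{1}$$
The 1-MMP method predicts the next feedback by the previous one. This permits a constant step size and gives the following rate [VVM⁺23, VVM⁺25].

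**Theorem 1 (1-MMP Rate).** *With the entropic regularizer, 1-MMP finds an $\epsilon$-Nash equilibrium in $O(d/\epsilon)$ rounds of width one.*

## SKETCHED MATRIX MIRROR-PROX (SMMP) METHOD

**Theorem 2 (Main Result).** *For all $d,Q\ge1$ and $0<\epsilon\le1/2$, SMMP has width $Q$, its output is always an $\epsilon$-Nash equilibrium, and its expected number of rounds is*
$$O\!\left(1+\frac{d}{\epsilon\log(Q/\epsilon)}\right).$$

**Theorem 3 (Randomized Lower Bound).** *There is an absolute constant $c>0$ such that the following holds whenever $\epsilon\le c$ and $Q/\epsilon\le2^{cd}$. Every randomized algorithm of width $Q$ that finds an $\epsilon$-Nash equilibrium of each $d$-qubit game with probability at least $1/2$ needs*
$$\Omega\!\left(\frac{d}{\epsilon\log(dQ/\epsilon)}\right)$$
*rounds in the worst case.*

**Proposition 4 (Randomness Is Necessary).** *If $\epsilon<1/3$ and $Q\le2^{d/2}$, every deterministic algorithm of width $Q$ needs more than $d/4-1$ rounds in the worst case.*

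These statements have three consequences.

- For any fixed $\gamma>0$, the randomized round complexity is $\Theta\big(d/(\epsilon\log(Q/\epsilon))\big)$ whenever $\epsilon\le c$ and $d^\gamma\le Q/\epsilon\le2^{cd}$.
- At width one, $O(d/(\epsilon\log(1/\epsilon)))$ calls suffice, so the rate of Theorem 1 is not optimal. Still, every algorithm needs $\Omega(1/\epsilon)$ calls on some game with $O(\log(1/\epsilon))$ qubits.
- At width $2^{\gamma d}$, $O(1/(\gamma\epsilon))$ rounds suffice, independently of the number of qubits. For $\gamma\le1/2$, no deterministic algorithm achieves this.

Keeping a model that is accurate in a local norm, repairing it when a step fails, and charging repairs to the movement of the iterates are ideas from [KOS25, KOS26]. We build the model with a randomized range finder [HMT11], and we extrapolate farther than we update, as in [HIMM20]. Trading exponential width for fewer rounds has a precedent in parallel boosting [LWY24].

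The quantum difficulty is that a state can weight a matrix on either side. A sketch controls the payoff when both players are weighted on the same side, but not when they are weighted on opposite sides. Lemma 2 shows that movement in the uncontrolled directions is expensive in relative entropy. This permits a step size of order $\log(Q/\epsilon)$.

To define the method, put
$$\lambda=\max\Big\{1,\frac{\log(Q/\epsilon)}{80}\Big\},\quad \eta=\frac{\lambda}{40},\quad \tau=\frac{e^{-2\lambda}}4,\quad k=\Big\lceil\frac{1536}{\tau^4}\Big\rceil,\quad N=\Big\lceil\frac{80d}{\lambda\epsilon}\Big\rceil .$$
SMMP (Algorithm 1) starts from the maximally mixed pair $\Psi_0$. It keeps a Hermitian model $\hat U$ with $\|\hat U\|\le1$, initially $0$. At $\Psi_t$ it computes $\Phi$ and $\Psi^+$ from
$$\Phi=\Lambda\big(\log\Psi_t+2\eta[F(\Psi_t)+F_{\hat U}(\Phi-\Psi_t)]\big),\qquad \Psi^+=\Lambda\big(\log\Psi_t+\eta F(\Phi)\big). \tag{2}$$
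The first equation has a solution by Brouwer's theorem, and solving it needs no call beyond $F(\Psi_t)$. The method then tests whether
$$\eta\langle F(\Phi),\Psi^+\rangle\le\tfrac34D(\Psi^+\|\Psi_t). \tag{3}$$
If so, it sets $\Phi_t=\Phi$ and $\Psi_{t+1}=\Psi^+$. Otherwise it replaces $\hat U$ by a new sketch at $\Psi_t$ (Lemma 3) and tries again. The output is $\bar\Phi=\frac1N\sum_{t<N}\Phi_t$.

The savings are in calls and rounds. Between rounds, SMMP solves explicit convex problems that cost more than a step of 1-MMP. We have not optimized the constants.

## CONVERGENCE ANALYSIS

For $\Psi=(\alpha,\beta)$ and an observable $W$, let $\Gamma_\Psi(W)$ be the matrix, in the basis of matrix units, of the complex bilinear form
$$(X,Y)\mapsto\mathrm{Tr}\big[W(X\sqrt\alpha\otimes Y\sqrt\beta)\big].$$
Define $\|W\|_\Psi=\|\Gamma_\Psi(W)\|$ and $\mathrm{dist}(\Psi,\Psi')=\|\sqrt\alpha-\sqrt{\alpha'}\|_F+\|\sqrt\beta-\sqrt{\beta'}\|_F$. Then
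$$\|\Gamma_\Psi(W)\|_F\le\|W\|,\qquad \big|\|W\|_\Psi-\|W\|_{\Psi'}\big|\le\|W\|\,\mathrm{dist}(\Psi,\Psi'). \tag{4}$$
The first bound holds because $\Gamma_\Psi(W)$ rearranges the entries of $(\sqrt\alpha\otimes\sqrt\beta)W$. The second follows from $\|AB\|_1\le\|A\|_F\|B\|_F$, changing one state at a time.

We use two standard facts. Measurement does not increase relative entropy [Lin75]. For $\sigma,\rho\succeq0$, the fidelity $\mathrm{Fid}(\sigma,\rho)=\mathrm{Tr}\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$ is the minimum of $\sum_i\sqrt{\mathrm{Tr}[M_i\sigma]\,\mathrm{Tr}[M_i\rho]}$ over finite POVMs $(M_i)$ [FC95].

The first lemma combines the Nussbaum–Szkoła representation of relative entropy [NS09] with a variant of the quantum substate theorem [JRS02, JN12]. Let $\kappa=e^{(\lambda+1)/2}$.

**Lemma 1 (Splitting).** *Let $\rho\succ0$ and $\rho'$ be states, and let $a=D(\rho'\|\rho)$. Then $\|\sqrt{\rho'}-\sqrt\rho\|_F^2\le a$. Moreover $\rho'-\rho=R+S$ with $R=X\sqrt\rho$ and $S=\sqrt\rho\,Y+E$, where*
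$$\|X\|_F\le2\kappa\sqrt a,\quad\|Y\|_F\le\kappa\sqrt a,\quad\|R\|_1\le3,\quad\|S\|_1\le\sqrt{a/\lambda},\quad\|E\|_1\le a/\lambda .$$

*Proof.* Let $f(p,q)=p\log(p/q)-p+q$. The inequality $\log x\le x-1$ at $x=\sqrt{q/p}$ gives $f(p,q)\ge(\sqrt p-\sqrt q)^2$. Also $f(p,q)\ge\lambda p$ whenever $p>\kappa^2q$.

Diagonalize $\rho'=\sum_ip_i|u_i\rangle\langle u_i|$ and $\rho=\sum_jq_j|v_j\rangle\langle v_j|$. The matrices $T_{ij}=|u_i\rangle\langle u_i|v_j\rangle\langle v_j|$ are orthogonal, and
$$a=\sum_{i,j}f(p_i,q_j)\|T_{ij}\|_F^2,\qquad\sqrt{\rho'}-\sqrt\rho=\sum_{i,j}(\sqrt{p_i}-\sqrt{q_j})T_{ij}.$$
This proves the first claim. Next set
$$X=\sum_{p_i\le\kappa^2q_j}\frac{p_i-q_j}{\sqrt{q_j}}T_{ij},\qquad Z=\sum_{p_i>\kappa^2q_j}\frac{p_i-q_j}{\sqrt{p_i}}T_{ij},\qquad S=\sqrt{\rho'}Z,$$
so that $\rho'-\rho=X\sqrt\rho+S$. In the first sum, $(p-q)^2/q\le4\kappa^2(\sqrt p-\sqrt q)^2$, which bounds $\|X\|_F$. In the second, $(p-q)^2/p\le p$, so $\|Z\|_F^2\le\min\{1,a/\lambda\}$. Since $\|S\|_1\le\|Z\|_F$, the bounds on $S$ and $R$ follow.

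Let $G$ minimize $\|\sqrt{\rho'}-\sqrt\rho\,G\|_F$ subject to $\|G\|\le\kappa$. Put $H=\sqrt{\rho'}-\sqrt\rho\,G$ and $\sigma=HH^\dagger$. First-order optimality gives $\mathrm{Re}\,\mathrm{Tr}[H^\dagger\sqrt\rho\,G]=\kappa\|H^\dagger\sqrt\rho\|_1=\kappa\,\mathrm{Fid}(\sigma,\rho)$. Therefore
$$\mathrm{Fid}(\sigma,\rho')\ge\mathrm{Re}\,\mathrm{Tr}[H^\dagger\sqrt{\rho'}]=\|H\|_F^2+\kappa\,\mathrm{Fid}(\sigma,\rho).$$
Take a POVM attaining $\mathrm{Fid}(\sigma,\rho)$, with outcome weights $\bar s_i,\bar p_i,\bar q_i$ on $\sigma,\rho',\rho$. As $\sum_i\bar s_i=\|H\|_F^2$,
$$\|H\|_F^2\le\sum_i\sqrt{\bar s_i}\big(\sqrt{\bar p_i}-\kappa\sqrt{\bar q_i}\big)\le\|H\|_F\Big(\sum_{\bar p_i>\kappa^2\bar q_i}\bar p_i\Big)^{1/2}\le\|H\|_F\sqrt{a/\lambda}.$$
The last step uses $\sum_if(\bar p_i,\bar q_i)\le a$. Thus $\|H\|_F\le\sqrt{a/\lambda}$, and we may take $Y=GZ$ and $E=HZ$. ∎

**Lemma 2 (Model Error).** *Let $\Psi=(\alpha,\beta)$ have full rank. Let $W$ be Hermitian with $\|W\|\le2$ and $\|W\|_\Psi\le\tau$. For all states $\alpha',\beta'$,*
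$$\big|\mathrm{Tr}\big[W((\alpha'-\alpha)\otimes(\beta'-\beta))\big]\big|\le\frac{10}\lambda\big(D(\alpha'\|\alpha)+D(\beta'\|\beta)\big).$$

*Proof.* Call the two divergences $a$ and $b$, and let $B(A,A')=\mathrm{Tr}[W(A\otimes A')]$. We have $|B(A,A')|\le2\|A\|_1\|A'\|_1$. Both $|B(X\sqrt\alpha,Y\sqrt\beta)|$ and $|B(\sqrt\alpha X,\sqrt\beta Y)|$ are at most $\tau\|X\|_F\|Y\|_F$, the latter by complex conjugation.

Split $\Delta_\alpha=\alpha'-\alpha$ and $\Delta_\beta=\beta'-\beta$ by Lemma 1. Then
$$B(\Delta_\alpha,\Delta_\beta)=B(R_\alpha,R_\beta)-B(S_\alpha,S_\beta)+B(S_\alpha,\Delta_\beta)+B(\Delta_\alpha,S_\beta).$$
The first two terms have moduli at most $4\tau\kappa^2\sqrt{ab}$ and $2\sqrt{ab}/\lambda$. Since $\Delta_\beta$ is Hermitian, it also equals $R_\beta^\dagger+S_\beta^\dagger$. Hence
$$B(S_\alpha,\Delta_\beta)=B(\sqrt\alpha\,Y_\alpha,\sqrt\beta X_\beta^\dagger)+B(E_\alpha,R_\beta^\dagger)+B(S_\alpha,S_\beta^\dagger),$$
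which has modulus at most $2\tau\kappa^2\sqrt{ab}+6a/\lambda+2\sqrt{ab}/\lambda$. The fourth term is symmetric. Using $2\sqrt{ab}\le a+b$, the total is at most $(4\tau\kappa^2+9/\lambda)(a+b)$. Finally, $4\tau\kappa^2=e^{1-\lambda}\le1/\lambda$. ∎

**Lemma 3 (Sketch).** *Given $\Psi$, one can compute in $2\lceil4k/Q\rceil$ rounds a Hermitian $\hat U$ with $\|\hat U\|\le1$ such that $\|U-\hat U\|_\Psi\le\tau/2$ with probability at least $1/2$.*

*Proof.* Let $\Gamma=\Gamma_\Psi(U)$. Every complex matrix is a linear combination of four states. So four simultaneous calls give the product of $\Gamma$ or $\Gamma^\top$ with any vector.

Draw independent uniform sign vectors $g_1,\dots,g_k$ and compute all $\Gamma g_i$. Let $P$ project onto their span, and compute $P\Gamma$ from at most $k$ products with $\Gamma^\top$. Let $\hat U$ minimize $\|\Gamma_\Psi(\hat U)-P\Gamma\|$ over Hermitian matrices of norm at most one. This is a semidefinite program in which $U$ is feasible, so $\|U-\hat U\|_\Psi\le2\|(I-P)\Gamma\|$.

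The matrix $C=\frac1k\sum_i\Gamma g_ig_i^\top\Gamma^\dagger$ has mean $\Gamma\Gamma^\dagger$ and satisfies $(I-P)C=0$. Thus $\|(I-P)\Gamma\|^2\le\|\Gamma\Gamma^\dagger-C\|_F$. By (4),
$$\mathbb E\|\Gamma\Gamma^\dagger-C\|_F^2\le\mathbb E\|\Gamma g_1\|^4/k\le3\|\Gamma\|_F^4/k\le3/k .$$
By Markov's inequality, with probability at least $1/2$ we have $\|U-\hat U\|_\Psi\le2(6/k)^{1/4}\le\tau/2$. ∎

**Lemma 4 (Acceptance).** *If $\|U-\hat U\|_{\Psi_t}\le\tau$, then test (3) passes.*

*Proof.* Let $W=U-\hat U$ and $\tilde F=F(\Psi_t)+F_{\hat U}(\Phi-\Psi_t)$, so that $F(\Phi)=\tilde F+F_W(\Phi-\Psi_t)$. Since $F$ and $F_W$ are skew,
$$\eta\langle F(\Phi),\Psi^+\rangle=\eta\langle\tilde F,\Psi^+-\Phi\rangle+\eta\langle F_W(\Phi-\Psi_t),\Psi^+-\Psi_t\rangle .$$
By (1), the first term is at most $\frac12[D(\Psi^+\|\Psi_t)-D(\Phi\|\Psi_t)]$. By two applications of Lemma 2, the second is at most $\frac14[D(\Psi^+\|\Psi_t)+D(\Phi\|\Psi_t)]$. Adding these gives (3). ∎

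*Proof of Theorem 2.* By (1) and (3), every accepted step satisfies, for all $\Theta\in\mathcal C$,
$$\eta\langle F(\Phi_t),\Theta\rangle\le D(\Theta\|\Psi_t)-D(\Theta\|\Psi_{t+1})-\tfrac14D(\Psi_{t+1}\|\Psi_t).$$
Sum over the first $T\le N$ steps, use $D(\Theta\|\Psi_0)\le2d$, and maximize over $\Theta$:
$$\eta T\,\mathrm{Gap}\Big(\frac1T\sum_{t<T}\Phi_t\Big)+\frac14\sum_{t<T}D(\Psi_{t+1}\|\Psi_t)\le2d. \tag{5}$$
Taking $T=N$ gives $\mathrm{Gap}(\bar\Phi)\le\epsilon$. The gap is nonnegative, so (5), Lemma 1 and Cauchy–Schwarz also bound the path length:
$$\sum_t\mathrm{dist}(\Psi_t,\Psi_{t+1})\le4\sqrt{Nd}.$$

Call a sketch *accurate* if the event in Lemma 3 occurs. By (4) and Lemma 4, an accurate sketch passes every test within distance $\tau/4$ of the point where it was built. It therefore yields at least one accepted step, and it is discarded only after the iterates travel more than $\tau/4$. So there are at most $A=\min\{N,\,17\sqrt{Nd}/\tau\}$ accurate sketches.

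Each sketch is accurate with conditional probability at least $1/2$, so the expected number of sketches is at most $2A$. The expected number of rounds is then at most
$$2N+2A\big(1+2\lceil4k/Q\rceil\big)=O(N+Ak/Q).$$
If $Q\ge1/\epsilon$, then $k=O(e^{8\lambda})=O(Q)$, so $Ak/Q=O(N)$. If $Q<1/\epsilon$, then $k/\tau=O(e^{10\lambda})=O(\epsilon^{-1/4})$. Since $d\le N\lambda\epsilon$, we get $Ak=O(N\epsilon^{1/4}\sqrt\lambda)=O(N)$. In both cases the total is $O(N)$. ∎

## LOWER BOUNDS

The hard game hides a sequence of secrets. Reading one secret takes $\Omega(1/\epsilon)$ rounds, and a small random perturbation of $U$ masks each secret until the previous one has been read. Hardness from a chain of linear constraints is familiar from [OX21], and we store the solution of the chain as a history state [KSV02]. Settling a dispute at the first wrong symbol is in the spirit of refereed games [FK97]. Gaussian masking against adaptive products appears in [SER18]. Auxiliary notation in this section is independent of the previous one.

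We start with a single secret, a unit vector $s\in\mathbb R^w\subset\mathbb R^n$. Let $O_1,\dots,O_h$ be independent Haar-random orthogonal $n\times n$ matrices. The *chain* for $s$ consists of
$$v=O_1s,\qquad V_j=O_{j+1}O_j^\top\quad(j<h),\qquad C=O_h|_{\mathbb R^w}.$$
The next lemma adapts the block Krylov reduction and Wishart comparison of [CDL⁺23].

**Lemma 5 (Hidden Chain).** *An algorithm is given $v$ and $C$. In each of $r$ rounds it multiplies every $V_j$ and every $V_j^\top$ by up to $p$ vectors. If $h\ge4r+2$, then the laws of its transcript for any two secrets differ in total variation by at most*
$$\delta=(q^2+1)n^{-1/5},\qquad\text{where }q=w+2phr.$$

*Proof.* We may assume $\delta<1$. Sample the $O_j$ lazily. For each layer $j$, keep a list $T_j$ of vectors, called tokens, whose images under $O_j$ are fixed. Given the past, the $O_j$ are independent and Haar subject to these images. Initially $T_1=\{s\}$, $T_h=\{e_1,\dots,e_w\}$, and the other lists are empty. There are two ways to extend a list.

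- *Pull back.* Given a unit vector $x\perp O_jT_j$, the vector $O_j^\top x$ is uniform on the unit sphere of $T_j^\perp$. Draw a fresh uniform unit vector $g\in\mathbb R^n$, and let $O_j^\top x$ be its normalized component orthogonal to $T_j$. Add $g$ to $T_j$, and say that $g$ is born at layer $j$.
- *Push.* To add an existing token $g$ to $T_j$, send its normalized component orthogonal to $T_j$ to a fresh uniform unit vector $x\perp O_jT_j$.

In both cases, write $g=\sum_ic_ig_i+g_\perp$, with $g_i$ in the old list and $g_\perp$ orthogonal to it. Then $O_jg=\sum_ic_iO_jg_i+\|g_\perp\|x$. The coefficients depend only on inner products within the new list.

In a round, at most $2p$ query vectors belong to layer $j$, namely those multiplied by $V_j$ or $V_{j-1}^\top$. Perform exactly $2p$ pull-backs at each layer, padding if necessary, so that these vectors lie in the span of $O_jT_j$. Then simultaneously push the tokens of every list to the adjacent lists that lack them. Since $V_jO_jg=O_{j+1}g$, all answers are now known combinations of recorded images.

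A token travels at most $r$ layers. Call a fresh token *left* if it is born at a layer $j\le2r+1$. As $h\ge4r+2$, the token $s$ shares lists only with left tokens, and no $e_i$ shares a list with $s$ or with a left token. In particular, all lists are almost surely linearly independent. The transcript is thus obtained by applying a randomized map, the same for every $s$, to the numbers
$$\langle g,g'\rangle\ \ (g,g'\text{ fresh}),\qquad\langle g,s\rangle\ \ (g\text{ left}),\qquad\langle g,e_i\rangle\ \ (g\text{ fresh, not left}). \tag{6}$$

Let $I+E$ be the $q\times q$ Gram matrix of $e_1,\dots,e_w$ and the fresh tokens, which are independent and uniform. Its free entries have density proportional to $\det(I+E)^{(n-q-1)/2}$ on $\{I+E\succ0\}$. Indeed, if $\Delta_j$ is the $j$-th leading principal minor, the inner products of vector $j+1$ with its predecessors have conditional density proportional to $\Delta_j^{-1/2}(\Delta_{j+1}/\Delta_j)^{(n-j-2)/2}$. The product of these densities telescopes.

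Given another secret $s'$, choose an orthogonal $w\times w$ matrix $O$ with $O^\top s=s'$. Apply $O$ to the vector $(\langle g,e_i\rangle)_{i\le w}$ of every left token $g$. This map on the free entries turns the data (6) for $s$ into the data for $s'$. It preserves Lebesgue measure and $\|E\|_F$.

On the ball $\|E\|_F\le n^{-2/5}\le1/2$, we have $|\log\det(I+E)+\frac12\|E\|_F^2|\le\|E\|_F^3$, because $\mathrm{Tr}E=0$. So on this ball the map changes the log-density by at most $n^{-1/5}$. Since $\mathbb E\|E\|_F^2\le q^2/n$, the complement of the ball has probability at most $q^2n^{-1/5}$. The two errors sum to $\delta$. ∎

*Proof of Theorem 3.* Let $\zeta$ be the least power of two that is at least $dQ/\epsilon$, and set
$$h=\Big\lfloor\frac1{200\epsilon}\Big\rfloor,\qquad r=\Big\lfloor\frac{h-2}4\Big\rfloor,\qquad L=\Big\lfloor\frac d{301\log_2\zeta}\Big\rfloor,$$
$$w=\zeta,\qquad n=\zeta^{30},\qquad K=\zeta^{270},\qquad\nu=\zeta^{-65}.$$
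For small $c$, the hypotheses make $d$ and $\zeta$ large and give $L,r\ge1$. It suffices to show that $Lr$ rounds are not enough. Below, $o(1)$ refers to $\zeta\to\infty$. We have $QLr\le\zeta$, and with $p=4Q$ Lemma 5 gives $\delta\le2\zeta^{-2}$.

Fix a set $\mathcal S$ of $K$ unit vectors in $\mathbb R^w$ with pairwise inner products at most $1/2$. Normalized random sign vectors provide one by Hoeffding's inequality, since $K^2e^{-w/8}<1$.

**Step 1: one level.** Each player has a label register with basis $\{|a\rangle:a\in\mathcal S\}$ and a vector register of dimension $\zeta^{31}>hn$. Together these use $301\log_2\zeta$ qubits. For $l\le w$ and $1\le i\le hn$, define
$$A_l=\sum_aa_l|a\rangle\langle a|,\qquad X_i=|i\rangle\langle0|+|0\rangle\langle i|,\qquad Y_i=\sqrt{-1}\,\big(|i\rangle\langle0|-|0\rangle\langle i|\big).$$
Given a chain for $s\in\mathcal S$, let $M$ be the $hn\times hn$ block matrix with $-I$ on the diagonal and $V_j$ in block $(j+1,j)$. Let $\bar v$ be $v$ placed in the first block, and let $\bar C$ be $C$ placed in the last block. Put
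$$H=\sum_{i,j}M_{ij}(X_i\otimes X_j+Y_i\otimes Y_j)+\frac1{\sqrt h}\sum_{j,l}\bar C_{jl}A_l\otimes X_j+\frac1{\sqrt h}\sum_i\bar v_iX_i\otimes I.$$
Let $G=H-H'$, where $H'$ is $H$ with the players exchanged.

Since $X_i\otimes X_j+Y_i\otimes Y_j=2(|i,0\rangle\langle0,j|+|0,j\rangle\langle i,0|)$, the first term of $H$ has norm $2\|M\|\le4$. The other two terms have norm at most one each, so $\|G\|\le12$.

The unit vector $x=h^{-1/2}(O_1s,\dots,O_hs)$ satisfies
$$Mx=-\bar v/\sqrt h,\qquad M^\top x=-\bar Cs/\sqrt h,\qquad\bar v^\top x=1/\sqrt h,\qquad\bar C^\top x=s/\sqrt h .$$
In the *honest state* $|s\rangle\otimes(|0\rangle+\sum_ix_i|i\rangle)/\sqrt2$, the observables $A_l,X_i,Y_i$ have means $s_l,x_i,0$. Averaging over Alice's honest state therefore turns $H$ into $I/h$ and $H'$ into $\sum_ls_lA_l/h$. It turns $G$ into the following operator on Bob's label:
$$\frac1h\sum_{b\in\mathcal S}\big(1-\langle s,b\rangle\big)|b\rangle\langle b|. \tag{7}$$

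**Step 2: the game.** Give each player $L$ levels and leave the remaining qubits idle. Draw independent uniform secrets $\mathbf s=(\mathbf s_1,\dots,\mathbf s_L)\in\mathcal S^L$, with independent chains. Let $G_t$ be the operator of Step 1 on level $t$, and let $G_0=G_{L+1}=0$.

For $u\in\mathcal S^t$, let $\Pi_u$ project onto the states of one player whose first $t$ labels equal $u$. With $P_t=\Pi_{\mathbf s_{\le t}}\otimes\Pi_{\mathbf s_{\le t}}$, define
$$U_0=\sum_{t=1}^L(P_{t-1}-P_t)G_t=\sum_{t=0}^LP_t(G_{t+1}-G_t).$$
The projectors $P_{t-1}-P_t$ are mutually orthogonal and commute with every $G_{t'}$, so $\|U_0\|\le12$.

Let $\omega_1,\dots,\omega_J$ list the identity and the observables $A_l,X_i,Y_i$ of all levels. These have norm at most one and commute with every $\Pi_u$, and $J\le\zeta^{31}$. Step 1 expresses $G_t$ as $\sum_{i,j}(\mathbf G_t)_{ij}\,\omega_i\otimes\omega_j$ for a real matrix with $\|\mathbf G_t\|\le8$. For $0\le t\le L$, define matrices indexed by $\mathcal S^t\times[J]$:
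$$S_t=e_{\mathbf s_{\le t}}e_{\mathbf s_{\le t}}^\top\otimes(\mathbf G_{t+1}-\mathbf G_t),\qquad B_t=S_t+\nu Z_t,$$
where all entries of the $Z_t$ are independent standard Gaussians. Roger's observable is
$$U=\frac1{13}\sum_{t=0}^L\ \sum_{(u,i),(u',j)}(B_t)_{(u,i),(u',j)}\,\Pi_u\omega_i\otimes\Pi_{u'}\omega_j=\frac{U_0+U_1}{13},$$
where $U_1$ collects the Gaussian terms. It is drawn once, and all feedback is exact.

There are at most $4^\zeta\zeta^{63}$ Gaussian entries, so with probability $1-o(1)$ all have modulus at most $\zeta$. For each $t$, the contribution to $U_1$ is block diagonal in $(u,u')$. On this event, therefore,
$$\|U_1\|\le(L+1)\nu J^2\zeta\le1/\zeta\le1/(16h),\qquad\|U\|\le1 .$$
Let $\alpha^*$ be honest at every level. By (7), $\mathrm{Tr}[U_0(\alpha^*\otimes\beta)]\ge(1-\mathrm{Tr}[\Pi_{\mathbf s}\beta])/(2h)$. By antisymmetry, $\mathrm{Tr}[U_0(\alpha\otimes\alpha^*)]\le0$. If $\mathrm{Tr}[\Pi_{\mathbf s}\beta]\le1/2$, it follows that
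$$\mathrm{Gap}(\alpha,\beta)\ge\frac1{13}\Big(\frac1{4h}-\frac1{8h}\Big)>\epsilon .$$
So in any $\epsilon$-Nash equilibrium, Bob's most likely label string is $\mathbf s$.

A call can be answered from one product with each $B_t$ and one with each $B_t^\top$. A successful algorithm with $Lr$ rounds therefore yields a procedure that guesses $\mathbf s_L$ with probability at least $1/2-o(1)$, using at most $Q$ products per round with each of these matrices. Define this procedure on all possible answers, keeping the same limits on rounds and width.

**Step 3: a delayed experiment.** Divide the rounds into phases $1,\dots,L$ of $r$ rounds each. Let $R_t$ and $R_t'$ project onto the spans of the vectors submitted to $B_t^\top$ and $B_t$, respectively, in phases $1,\dots,t$. In particular $R_0=R_0'=0$. In the *delayed experiment*, we answer with $\nu Z_t$ in place of $B_t$ during phases $1,\dots,t$. Afterwards we answer with
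$$\nu Z_t+(I-R_t)S_t(I-R_t'),$$
which is consistent with the earlier answers.

Fix $t\ge1$ and condition on all randomness except the secret and chain of level $t$. During the first $t$ phases, this level enters only through the matrix $\mathbf G_t$ inside $S_{t-1}$, and only in phase $t$. Given $v$ and $C$, a product with $\mathbf G_t$ or $\mathbf G_t^\top$ needs two products with each of $M$ and $M^\top$. Lemma 5 thus applies with $p=4Q$. Up to total variation $\delta$, the secret $\mathbf s_t$ is uniform and independent of the transcript of the first $t$ phases.

For $t=L$, this shows that the delayed guess is correct with probability at most $1/K+\delta$.

For general $t$, let $f_t(a)=\mathrm{Tr}[(R_t+R_t')(e_ue_u^\top\otimes I)]$ with $u=(\mathbf s_{<t},a)$. These nonnegative numbers sum over $a\in\mathcal S$ to at most $2QLr\le2\zeta$. Hence $f_t(\mathbf s_t)\le2\zeta/\sqrt K$, except with probability $\delta+K^{-1/2}$. Since $\|S_t\|\le16$ and $S_t$ is supported on the block $\mathbf s_{\le t}$,
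$$\|S_t-(I-R_t)S_t(I-R_t')\|_F^2\le\|R_tS_t\|_F^2+\|S_tR_t'\|_F^2\le256f_t(\mathbf s_t).$$
Thus, except with probability $L(\delta+K^{-1/2})=o(1)$, the delayed experiment satisfies
$$\nu^{-2}\sum_t\|S_t-(I-R_t)S_t(I-R_t')\|_F^2\le\theta:=512\zeta^{-3}. \tag{8}$$

**Step 4: comparison with the real experiment.** Fix the secrets, the chains and the procedure's coins. Each product is a finite list of linear measurements of some $B_t$. For each $t$, orthonormalize the measurements in the Frobenius inner product as they arrive, and discard dependent ones.

In the real experiment, measurement number $i$, say $\langle B_t,\Theta_i\rangle/\nu$, is conditionally Gaussian with variance one and mean $m_i=\langle S_t,\Theta_i\rangle/\nu$. In the delayed experiment its mean is $m_i-\mu_i$. Here $\mu_i=m_i$ during phases $1,\dots,t$, and $\mu_i=0$ afterwards. The latter holds because $S\mapsto(I-R_t)S(I-R_t')$ is the orthogonal projection onto the complement of the span of the measurements of $B_t$ in those phases. For the same reason, $\sum_i\mu_i^2$ is the left side of (8).

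Under the delayed law, the log-likelihood ratio of delayed to real is $\ell=\sum_i(\mu_i^2/2-\mu_i\xi_i)$. The $\xi_i$ are conditionally standard Gaussian, and each $\mu_i$ is determined by the past. Stop this sum just before $\sum_i\mu_i^2$ would exceed $\theta$. The stopped sum has expected modulus at most $\theta/2+\sqrt\theta$, and it equals $\ell$ when (8) holds.

Averaging over the fixed data, the total variation distance between the two joint laws of secrets and transcript is
$$\mathbb E_{\rm delayed}\big[(1-e^{-\ell})_+\big]\le\Pr{}_{\rm delayed}[(8)\text{ fails}]+\theta/2+\sqrt\theta=o(1).$$
So the real guess is correct with probability $o(1)$. For small $c$ this contradicts Step 2. ∎

The last proof applies Tsuchiya's halving construction [Tsu26] to batches of calls.

*Proof of Proposition 4.* Suppose an algorithm uses at most $d/4-1$ rounds. Treat its output as the call of a final round $L\le d/4$. We construct a diagonal $U$, that is, a payoff matrix $A$, so only the diagonals of the submitted states matter.

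Let $u_0$ be the all-ones vector of length $2^d$, and write $I_t=\{i:u_t(i)=1\}$. After seeing the calls of round $t$, consider the polytope of vectors in $[-1,1]^{2^d}$ that are supported on $I_{t-1}$ and orthogonal to all of Alice's diagonals so far. Let $u_t$ be a vertex. All but at most $QL$ of its coordinates in $I_{t-1}$ equal $\pm1$. Negating it if necessary gives $|I_t|\ge(|I_{t-1}|-QL)/2$. Hence $|I_L|\ge2^{d-L}-QL>0$. Construct $v_t$ and $I_t'$ for Bob in the same way, and put
$$A=\frac13\sum_{t=1}^L(u_t-u_{t-1})v_t^\top .$$
Each coordinate of $(u_t)_t$ stays at $1$, takes at most one further value in $[-1,1]$, and then vanishes. Its total variation is at most $3$, so $|A_{ij}|\le1$. Terms with index greater than $t$ annihilate the diagonals of round $t$ on both sides, so the feedback can be supplied consistently as the algorithm runs.

A row in $I_L$ is zero. A column in $I_L'$ equals $(u_L-u_0)/3$ and gives payoff $-1/3$ against Alice's output. The output therefore has gap at least $1/3$. ∎

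When $Q/\epsilon=d^{o(1)}$, Theorems 2 and 3 differ by a factor of at most $O(\log d)$. We leave this regime open.

**Conjecture 1.** *Theorem 3 holds with $\log(Q/\epsilon)$ in place of $\log(dQ/\epsilon)$.*

---

**ALGORITHM 1: Sketched Matrix Mirror-Prox (SMMP)**

**Input:** Accuracy $\epsilon$, width $Q$, Roger's feedback $F$.

Set $\eta,k,N$ as above, $\Psi_0:=(I/2^d,I/2^d)$ and $\hat U:=0$.

**for** $t\in[0:N-1]$ **do**

1. ▹ The players **submit** $\Psi_t$ and receive $F(\Psi_t)$.
2. ▹ They **solve the modeled game** in (2) for $\Phi$, without consulting Roger.
3. ▹ They **submit** $\Phi$, receive $F(\Phi)$, and form $\Psi^+$.
4. ▹ If (3) fails, they **sketch** a new $\hat U$ at $\Psi_t$ as in Lemma 3 and return to line 2.
5. ▹ They **accept** $\Phi_t:=\Phi$ and $\Psi_{t+1}:=\Psi^+$.

**end**

**Output:** $\bar\Phi=\frac1N\sum_{t=0}^{N-1}\Phi_t$
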